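# ON THE ORDER OF COST RESTORATION IN THE PRIMAL-DUAL SYMMETRIC NETWORK SIMPLEX METHOD FOR SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

*Abstract* Muramatsu's network simplex method starts from a primal feasible and a dual feasible spanning tree, lowers some arc costs, and restores them one at a time. We ask how much the order of restoration matters for shortest-path problems on $n$ nodes. We give a deterministic rule that needs $O(n\log^3 n)$ pivots, improving the known bound of $n(n-1)/2$ primal pivots, and instances on which every order needs $\Omega(n\log n)$. The original rule can need $(n-1)(n-2)/2$ primal pivots. When the intermediate optimal trees are unique, a uniformly random order needs $\Theta(n^{3/2})$ expected pivots in the worst case.

## 1. Introduction

Let $G=(N,\mathcal A)$ be a directed graph having $n\ge2$ nodes, $m$ arcs, real arc costs $c_{ij}$, and a source $a$. Put $b_a=n-1$ and $b_i=-1$ for $i\ne a$. The shortest-path problem and its dual are

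$$\langle SP\rangle\ \begin{cases}\text{minimize}&\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\\ \text{subject to}&\sum_{l:(i,l)\in\mathcal A}x_{il}-\sum_{l:(l,i)\in\mathcal A}x_{li}=b_i,\quad i\in N\\ &x_{ij}\ge0,\quad(i,j)\in\mathcal A,\end{cases}\tag{1.1}$$

$$\langle DSP\rangle\ \begin{cases}\text{maximize}&\sum_{i\in N}b_iy_i\\ \text{subject to}&z_{ij}=c_{ij}-y_i+y_j\ge0,\quad(i,j)\in\mathcal A.\end{cases}\tag{1.2}$$

Muramatsu [9] built a network simplex method on the primal-dual symmetric pivoting rule of Chen, Pardalos, and Saunders [2]. Its input is a primal feasible spanning tree $\bar{\mathcal T}_P$ and a dual feasible spanning tree $\bar{\mathcal T}_D$ with node potential $\bar y$. The method puts

$$\mathcal R=\bar{\mathcal T}_P\setminus\bar{\mathcal T}_D,\qquad \bar c_{ij}=\begin{cases}\bar y_i-\bar y_j&\text{if }(i,j)\in\mathcal R,\\ c_{ij}&\text{otherwise.}\end{cases}\tag{1.3}$$

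Then $\bar c\le c$, and $\bar{\mathcal T}_P$ is optimal for $\bar c$. The arcs of $\mathcal R$ are now *restored* to their true costs one at a time, and the tree is reoptimized after each restoration. Any order gives a correct algorithm. By always restoring an arc of minimum flow, Muramatsu obtained the bound of $n(n-1)/2$ primal pivots [9, Theorem 11].

In this paper, we ask what the best order achieves. We show that the answer is almost linear in $n$, and that an order attaining this can be chosen as the algorithm runs.

The quadratic bound of [9] is close to the bound $(n-1)(n-2)/2$ of Goldfarb, Hao, and Kai [5] for the primal simplex method. If all costs may be changed at once, a feasible potential makes the problem easy: Dijkstra's algorithm applies, and it can be read as a simplex method with at most $n-1$ pivots (see Dial, Glover, Karney, and Klingman [4]). Even without a potential, Hair, Li, Li, and Zhang [6] solve $\langle SP\rangle$ in randomized $m^{1+o(1)}$ time. We do not improve these running times. Our subject is how much a shortest-path tree must change if it has to be optimal after *each* single cost change. One such change can alter almost every parent, and the next can alter them all again.

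Reoptimization after one change is well understood. A restoration moves subtrees in the same way as the ball-and-string algorithm of Narváez, Siu, and Tzeng [10]; see also Li and Li [8]. The problem of ordering several changes arises in routing. Raza, Zhu, and Chuah [12] order link weight updates so as to limit performance disruption, using dynamic programming and heuristics. We know of no earlier bound of $o(n^2)$ on the number of parent changes under the best order.

Our main result is a deterministic selection rule which needs $O(n\log^3n)$ pivots (Theorem 6). The rule does not inspect the costs, and the bound holds however ties are broken. It follows that any two cost vectors without negative cycles can be joined, one arc at a time, with $O(n\log^3n)$ parent changes in the shortest-path tree (Corollary 7). In the other direction, the minimum-flow rule can need $(n-1)(n-2)/2$ primal pivots (Theorem 8), and on some instances every order needs $\Omega(n\log n)$ (Theorem 9).

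We also examine the uniformly random order. Dahlmeier and Hershkowitz [3] showed that random arc arrivals allow maximum arborescence forests to be maintained with few changes. In their model the graph itself is random, whereas ours is arbitrary. When the intermediate optimal trees are unique, we find that the worst-case expected number of pivots is $\Theta(n^{3/2})$ (Theorem 10).

Section 2 describes one restoration and states the new rule, and Section 3 counts its pivots. Section 4 contains the lower bounds, and Section 5 treats the random order. We finish this section with the definitions.

We assume throughout that:

- $G$ has no loops or parallel arcs;
- every node is reachable from $a$;
- no cost vector under consideration has a negative cycle.

A *path* is a simple directed path. A *tree* is a primal feasible spanning tree, that is, a spanning tree directed away from $a$ (see [1]). We write $D(v)$ for the set consisting of $v$ and its descendants. The flow on the tree arc entering $v$ is $|D(v)|$. A tree is optimal exactly when its paths from $a$ are shortest paths.

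**Definition 1 Instance:** An instance consists of cost vectors $\bar c\le c$, a tree $\bar{\mathcal T}_P$ optimal for $\bar c$, and a set $\mathcal R\subseteq\bar{\mathcal T}_P$ outside which $\bar c=c$. We put $R=|\mathcal R|\le n-1$. An arc of $\mathcal R$ is *pending* until it is restored.

Our upper bounds do not require $\bar c$ to have the form (1.3). The examples for our lower bounds all have that form.

**Definition 2 Closed Set:** A set $S\subseteq N$ is closed in a tree if $D(v)\subseteq S$ for every $v\in S$. Equivalently, no node outside $S$ has its parent in $S$.

## 2. The Middle-Cut Selection Rule

Let $\hat c$ be the current cost vector, and let $\mathcal T$ be an optimal tree with node potential $y$. On $\langle SP\rangle$, the restoration of an arc $(u,v)$ in [9] takes the following form.

```
procedure restore(u,v)
begin
   ĉ_uv := c_uv;
   if (u,v) ∉ T then return;
   V := D(v);
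   while V ≠ ∅ do
   begin
      δ := min{ ĉ_ij − y_i + y_j | (i,j) ∈ A, i ∉ V, j ∈ V };
      for i ∉ V do y_i := y_i + δ;                 (dual pivot)
      if (u,v) attained the minimum then return;
      let (r,s) be an arc that attained the minimum;
      replace the tree arc entering s by (r,s);    (primal pivot)
      V := V − D(s);
   end
end
```

The first dual step is the one in [9, Lemma 8]. The two exits from the loop are the stopping condition $x_{uv}z_{uv}=0$ of [9]. When $(r,s)$ enters, the backward arcs of the pivot cycle form a tree path ending at $s$. The flows strictly decrease along this path, so its last arc leaves.

The reduced costs remain nonnegative, and on return they vanish on the tree. Hence the new tree is optimal. A restoration has at most one more dual pivot than primal pivots, so we count only the latter.

Suppose that a restoration makes $p$ primal pivots and turns $\mathcal T$ into $\mathcal T^+$. Let $V_0$ be the set $D(v)$ in $\mathcal T$, and let $V_j$ be the set $V$ after the $j$-th primal pivot. We call

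$$V_0\supsetneq V_1\supsetneq\dots\supsetneq V_p\tag{2.1}$$

the *cuts* of the restoration. If $(u,v)\notin\mathcal T$, then $p=0$ and $V_0=D(v)$ is the only cut.

**Lemma 1** *For $0\le j\le p$, the following hold.*

1. *Exactly $p$ nodes have different parents in $\mathcal T$ and $\mathcal T^+$.*
2. *$V_0\setminus V_j$ is closed in $\mathcal T$.*
3. *$V_j$ is closed in $\mathcal T^+$.*
4. *Every set that contains $V_0$ and is closed in $\mathcal T$ is closed in $\mathcal T^+$.*

*Proof*: We may assume $(u,v)\in\mathcal T$, since otherwise nothing changes. After $j$ pivots, $V_j$ consists of the nodes whose tree path from $a$ uses $(u,v)$. In particular, no other tree arc enters $V_j$. The $i$-th pivot therefore changes the parent of exactly one node, and this node lies in $V_{i-1}\setminus V_i$. This gives the first assertion.

It also shows that, after $j$ pivots, the nodes of $V_j$ still have their parents of $\mathcal T$. These parents lie in $V_j\cup\{u\}$, and $u\notin V_0$. Thus no node of $V_0\setminus V_j$ has a child in $V_j$ in $\mathcal T$. As $V_0$ is closed in $\mathcal T$, the second assertion follows.

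After $j$ pivots, no node outside $V_j$ has its parent in $V_j$, and these nodes keep their parents from then on. This proves the third assertion. The fourth holds because nodes outside $V_0$ keep their parents throughout. $\square$

Lemma 1 is the only property of the pivots that our rule uses.

Let $\ell(i)=\lfloor\log_2i\rfloor+1$, and define

$$f(q)=\sum_{i=1}^q\ell(i),\qquad f(0)=0 .$$

This function satisfies the inequality familiar from arguments that charge a split to its smaller part.

**Lemma 2** *For integers $q\ge q'\ge0$, we have $f(q+q')\ge f(q)+f(q')+q'$.*

*Proof*: For $1\le i\le q'$ we have $q+i\ge2i$, and hence $\ell(q+i)\ge\ell(i)+1$. Sum over $i$. $\square$

For $S\subseteq N$, we write $f(S)$ for $f(|S|)$, and $k(S)$ for the number of pending arcs whose heads lie in $S$. Such arcs are counted whether or not they belong to the current tree. The *density* of a nonempty set is

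$$\rho(S)=k(S)/f(S).$$

The rule keeps a family $\mathcal C$ of closed sets and always works inside a densest one.

```
procedure middle-cut
begin
   C := {N};
   while some arc is pending do
   begin
      choose S* ∈ C maximizing ρ(S*);
      delete from C all proper subsets of S*;
      choose v ∈ S* maximizing ρ(D(v));
      let (u,v) be the pending arc entering v;
      restore(u,v), and let V_0, ..., V_p be its cuts;
      add V_⌊p/2⌋ to C;
   end
end
```

Preferring closed sets of maximum ratio is a classical idea in scheduling (see Sidney [13]). Here the denominator grows slightly faster than $|S|$. We will see that this forces an expensive restoration to leave behind a dense closed set.

In a given iteration, let $\rho^*$ denote the density of $D(v)$ at the moment $v$ is chosen. The next lemma shows that the procedure is well defined.

**Lemma 3** *At the start of each iteration, the following hold.*

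1. *$\mathcal C$ is a chain of nonempty closed sets under inclusion, and $N\in\mathcal C$.*
2. *$k(Z)\le\rho^*f(Z)$ for every closed set $Z\subseteq S^*$ and for every $Z\in\mathcal C$.*
3. *The chosen node $v$ is the head of a pending arc.*

*Proof*: The first assertion holds initially. Assume that it holds at the start of some iteration.

A closed set $Z\subseteq S^*$ is a disjoint union of sets $D(v_i)$ with $v_i\in S^*$. By the choice of $v$ and Lemma 2,

$$k(Z)\le\rho^*\sum_if(D(v_i))\le\rho^*f(Z).$$

Taking $Z=S^*$ gives $\rho^*\ge\rho(S^*)\ge\rho(S)$ for all $S\in\mathcal C$. This proves the second assertion, and shows that $\rho^*\ge\rho(N)>0$.

If no pending arc entered $v$, the closed set $Z=D(v)\setminus\{v\}$ would satisfy $k(Z)=\rho^*f(D(v))>\rho^*f(Z)$. This contradiction proves the third assertion.

The members of $\mathcal C$ that are not deleted contain $S^*\supseteq V_0$, so they stay closed by Lemma 1. The added set is contained in all of them. It is closed by Lemma 1 and nonempty by (2.1). Thus the first assertion holds for the next iteration. $\square$

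The selection takes $O(n)$ arithmetic operations per iteration. We store the chain by labeling each node with the smallest member containing it, and we find all $|D(v)|$ and $k(D(v))$ in one pass over the tree.

## 3. Complexity Analysis

In this section, we bound the number of pivots of *middle-cut*. Fix an iteration with $p$ primal pivots, and put $j=\lfloor p/2\rfloor$ and $W=V_j$. Quantities marked with $+$ refer to the end of the iteration, and unmarked ones to its start.

**Lemma 4** *We have $k(W)\ge\rho^*\,(f(W)+j)$.*

*Proof*: By Lemma 1, $Z=V_0\setminus W$ is a closed subset of $S^*$ before the restoration. Hence $k(Z)\le\rho^*f(Z)$ by Lemma 3. From (2.1) we get $|Z|\ge j$ and $|W|\ge p-j\ge j$. Since $k(V_0)=\rho^*f(V_0)$, Lemma 2 gives

$$k(W)=k(V_0)-k(Z)\ge\rho^*\,(f(V_0)-f(Z))\ge\rho^*\,(f(W)+j).\qquad\square$$

To add up these gains over sets of different sizes, we define, for $t\ge0$,

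$$K(t)=\max\Big\{\sum_{S\in\mathcal C}\alpha_Sk(S)\ \Big|\ \sum_{S\in\mathcal C}\alpha_Sf(S)\le t,\ \ \sum_{S\in\mathcal C}\alpha_S\le1,\ \ \alpha\ge0\Big\}.\tag{3.1}$$

Put $L=\ell(f(n))$, so that $1,2,\dots,2^{L-1}$ are the powers of two not exceeding $f(n)$. Our potential function is

$$\Phi=\sum_{i=0}^{L-1}K(2^i).$$

It is nonnegative, and it is zero when no arc is pending.

**Lemma 5** *We have $\Phi^+\ge\Phi-L+\rho^*j$.*

*Proof*: First, deleting a proper subset $S$ of $S^*$ from $\mathcal C$ does not change $K$. Indeed, in a feasible solution of (3.1) we may add $\alpha_Sf(S)/f(S^*)$ to $\alpha_{S^*}$ and then set $\alpha_S=0$. This preserves the first sum in the constraints and does not increase the second. It does not decrease the objective, because $\rho(S^*)\ge\rho(S)$.

Next, the restoration decreases each $k(S)$ by at most one, and adding $W$ to $\mathcal C$ cannot decrease $K$. Since $\sum_S\alpha_S\le1$, we have

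$$K^+(t)\ge K(t)-1\quad\text{for all }t\ge0.\tag{3.2}$$

Now let $t\le f(W)$. At the end of the iteration, the solution whose only nonzero entry is $\alpha_W=t/f(W)$ is feasible in (3.1). Also $K(t)\le\rho^*t$ by Lemma 3. Using Lemma 4, we obtain

$$K^+(t)\ge\frac{t\,(k(W)-1)}{f(W)}\ge\rho^*t+\frac{\rho^*jt}{f(W)}-1\ge K(t)-1+\frac{\rho^*jt}{f(W)}.\tag{3.3}$$

Apply (3.3) to the powers of two not exceeding $f(W)$, and (3.2) to the remaining terms of $\Phi$. The former powers have sum $2^{\ell(f(W))}-1\ge f(W)$, and the lemma follows. $\square$

We can now prove the main result. Let $H_R=\sum_{i=1}^R1/i$.

**Theorem 6** *On every instance, and however ties are broken, middle-cut finds an optimal tree for $c$ within*

$$R+2f(n)LH_R\ \le\ R+4n\,\ell(n)^2H_R\ =\ O(n\log^3n)$$

*primal pivots.*

*Proof*: Let $\Phi_\kappa$ be the potential when $\kappa$ arcs are pending, and let $p_\kappa$ be the number of primal pivots in the iteration starting at that time. In this iteration, $\rho^*\ge\rho(N)=\kappa/f(n)$. Lemma 5 therefore gives

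$$\lfloor p_\kappa/2\rfloor\le f(n)\,\frac{L+\Phi_{\kappa-1}-\Phi_\kappa}{\kappa}.$$

We may assume $R\ge1$. Since $\Phi_0=0$ and every $\Phi_\kappa$ is nonnegative,

$$\sum_{\kappa=1}^R\frac{\Phi_{\kappa-1}-\Phi_\kappa}{\kappa}=-\sum_{\kappa=1}^{R-1}\frac{\Phi_\kappa}{\kappa(\kappa+1)}-\frac{\Phi_R}{R}\le0 .$$

Hence $\sum_\kappa\lfloor p_\kappa/2\rfloor\le f(n)LH_R$, which gives the first bound. The second follows from $f(n)\le n\ell(n)\le n^2$ and $L\le\ell(n^2)\le2\ell(n)$. $\square$

The theorem has a consequence that does not mention the simplex method and allows costs to move in both directions.

**Corollary 7** *Let $c$ and $c'$ be cost vectors without negative cycles, differing on $d$ arcs. These arcs can be ordered so that the following holds. If $c^i$ is obtained from $c$ by giving the first $i$ arcs their costs in $c'$, then there are trees $\mathcal T_i$ optimal for $c^i$ with*

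$$\sum_{i=1}^d|\mathcal T_i\setminus\mathcal T_{i-1}|=O(n\log^3n).$$

*Proof*: Let $c^\vee$ be the componentwise maximum of $c$ and $c'$. Take a tree optimal for $c$, and raise the arcs outside it to their costs in $c^\vee$, one at a time. The tree stays optimal. The arcs still to be raised define an instance, so Theorem 6 takes us to $c^\vee$ with $O(n\log^3n)$ parent changes.

Construct a sequence from $c'$ to $c^\vee$ in the same way, reverse it, and append it to the first. Each of the $d$ arcs changes exactly once. The two sequences may use different trees for $c^\vee$. Keeping only the first of these trees adds at most $n-1$ to the sum. $\square$

## 4. Lower Bounds

The examples in this section and the next have nonnegative integral costs. In each of them, we add an arc $(i,a)$ of cost zero for every $i\ne a$. These arcs form a dual feasible spanning tree $\bar{\mathcal T}_D$ with $\bar y=0$, and they lie on no path from $a$. Thus (1.3) gives $\mathcal R=\bar{\mathcal T}_P$, and every pending arc has cost zero. By Lemma 1, counting primal pivots is the same as counting parent changes.

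We first show that the bound of [9] is almost exact for the rule used there.

**Theorem 8** *For every $n\ge2$, there is an instance of the form (1.3) on which restoring a pending arc of minimum flow at each step takes exactly $(n-1)(n-2)/2$ primal pivots.*

*Proof*: Let $N=\{0,\dots,n-1\}$ and $a=0$. For all $i<j$, take an arc $(i,j)$ of cost $n-i$. Let $\bar{\mathcal T}_P$ be the path $0,1,\dots,n-1$.

Suppose that the pending arcs are those of the path $0,1,\dots,t$. This path reaches the nodes up to $t$ at cost zero, and every other arc $(i,j)$ with $i<j$ has positive cost. A path to a node $j>t$ must leave $\{0,\dots,t\}$ by an arc of cost at least $n-t$, with equality only if its tail is $t$. Hence the optimal tree is unique. It consists of the pending arcs and the arcs $(t,j)$ for $j>t$.

The flow on a pending arc $(i-1,i)$ is $n-i$, so the rule restores $(t-1,t)$. This changes the parents of exactly the nodes $t+1,\dots,n-1$. The total is $\sum_{t=1}^{n-1}(n-1-t)=(n-1)(n-2)/2$. $\square$

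The next bound applies to all orders, including those chosen with full knowledge of the costs.

**Theorem 9** *Let $q=2^h$ and $n=2q+1$. There is an instance of the form (1.3) on $n$ nodes on which every order takes at least $hq/2=\Omega(n\log n)$ primal pivots.*

*Proof*: The nodes are $a$, together with $g_i$ and $w_i$ for $0\le i<q$. Each arc $(a,g_i)$ has cost $q$. Each arc $(g_i,w_j)$ has cost $i\oplus j$, the bitwise exclusive or of $i$ and $j$. Let $\bar{\mathcal T}_P$ consist of the arcs $(a,g_i)$ and $(g_i,w_i)$. The latter have cost zero whether pending or not.

Call $i$ *open* while $(a,g_i)$ is pending. Note that $i\oplus j<q$. Therefore, as long as some index is open, the parent of $w_j$ in any optimal tree is $g_i$, where $i$ is the unique open index minimizing $i\oplus j$.

For $1\le\beta\le h$, a *block of level $\beta$* is a set of $2^\beta$ indices that agree in all but their last $\beta$ bits. The highest of these $\beta$ bits splits a block $B$ into two halves. Let $B'$ be the half that first runs out of open indices, and consider the restoration at which this happens. For each $j\in B'$, the index of the parent of $w_j$ moves from $B'$ to $B\setminus B'$. We assign these $2^{\beta-1}$ parent changes to $B$.

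No change is assigned twice, because $B$ is the smallest block containing the indices of both the old and the new parent. There are $2^{h-\beta}$ blocks of level $\beta$, so each of the $h$ levels contributes $q/2$ changes. $\square$

## 5. Restoration in Random Order

For $I\subseteq\mathcal R$, let $c^I$ be the cost vector in which exactly the arcs of $I$ have been restored. We call an instance *generic* if every $c^I$ has a unique optimal tree.

Any instance can be made generic by lexicographic perturbation. Number the arcs outside $\bar{\mathcal T}_P$, and add $\varepsilon^i$ to the cost of the $i$-th one in both $\bar c$ and $c$. The tree $\bar{\mathcal T}_P$ stays optimal for $\bar c$. Two distinct paths with the same ends differ on some perturbed arc, because a tree supports no nonzero circulation. Hence, for sufficiently small $\varepsilon>0$ and every $I$, shortest paths between all pairs of nodes are unique, and the optimal tree is also optimal for the unperturbed $c^I$.

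**Theorem 10** *Suppose that the arcs are restored in uniformly random order.*

1. *On a generic instance, each node changes its parent at most $\pi\sqrt R$ times in expectation. The expected number of primal pivots is thus at most $\pi(n-1)\sqrt R$.*
2. *For every $q\ge1$, there is a generic instance of the form (1.3) with $n=3q+1$ on which the expected number of primal pivots is at least $q(\sqrt{\pi q}-1)/2$.*

Fix a generic instance and a node $w\ne a$. Let $F(I)$ be the arc entering $w$ in the optimal tree for $c^I$. We say that $e\in\mathcal R$ is *critical* for $I$ if $F(I\cup\{e\})\ne F(I\setminus\{e\})$.

The proof of the following lemma adapts the second-moment argument of O'Donnell and Servedio [11] for the influences of monotone decision trees; see also Kane [7]. Our function $F$ is not monotone. In place of monotonicity, we use the fact that the value of $F$ favored by an arc can be found before the cost of that arc is read.

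**Lemma 11** *Let $I$ contain each arc of $\mathcal R$ independently with probability $t\in(0,1)$. The expected number of critical arcs is at most $\sqrt{R/(t(1-t))}$.*

*Proof*: The perturbation above does not change $F$ on a generic instance, so we may assume that all shortest paths are unique. We ignore arcs from whose heads $w$ is unreachable, as they are never critical.

For $e=(i,j)\in\mathcal R$, let $\sigma_e$ be the last arc of the shortest path from $j$ to $w$ under $c^I$. If $j=w$, put $\sigma_e=e$. No path starting at $j$ uses $e$, so $\sigma_e$ does not depend on whether $e\in I$.

If $e$ is critical, then the shortest path from $a$ to $w$ under $c^{I\setminus\{e\}}$ uses $e$, since otherwise it would stay shortest when $e$ is restored. In that case

$$F(I\setminus\{e\})=\sigma_e\ne F(I\cup\{e\}).$$

Put $\xi_e=t-\mathbf 1\{e\in I\}$. Conditioning on $I\setminus\{e\}$, we obtain

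$$\mathrm E\big[\xi_e\,\mathbf 1\{F(I)=\sigma_e\}\big]=t(1-t)\Pr[e\text{ is critical}].$$

Define a random vector $M\in\mathbb R^{\mathcal A}$ by $M_g=\sum_{e:\,\sigma_e=g}\xi_e$. Summing over $e$ gives

$$t(1-t)\sum_e\Pr[e\text{ is critical}]=\mathrm E\,M_{F(I)}\le\big(\mathrm E\,\|M\|_2^2\big)^{1/2}.\tag{5.1}$$

The reduced costs of $c^I$ with respect to the initial node potential are nonnegative for every $I$. Run Dijkstra's algorithm backward from $w$ on these reduced costs, reading the costs of the arcs entering a node only after that node is permanently labeled. At that time, the shortest path from the node to $w$ is known.

This process reveals the variables $\xi_e$ one at a time. Both the next arc $e$ and its value $\sigma_e$ are determined by the variables already revealed. Given those variables, $\xi_e$ has mean zero and variance $t(1-t)$. Thus $M$ is a sum of at most $R$ martingale differences, and $\mathrm E\|M\|_2^2\le Rt(1-t)$. Substituting this in (5.1) proves the lemma. $\square$

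*Proof of Theorem 10*: Generate the order by giving the arcs independent uniform times in $[0,1]$. Given that $e$ has time $t$, each other arc precedes it independently with probability $t$. The restoration of $e$ changes the parent of $w$ exactly when $e$ is critical for the set of preceding arcs. By Lemma 11, the expected number of changes at $w$ is at most

$$\sqrt R\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\sqrt R .$$

Together with Lemma 1, this proves the first assertion.

For the second, take two paths that start at $a$ and are otherwise disjoint, each with $q$ arcs of cost 2. Call their last nodes $g_1$ and $g_2$. Add nodes $w_1,\dots,w_q$, with arcs $(g_1,w_j)$ of cost 0 and $(g_2,w_j)$ of cost 1. Let $\bar{\mathcal T}_P$ consist of the two paths and the arcs $(g_1,w_j)$.

Suppose that $X_1$ and $X_2$ arcs have been restored on the two paths. The optimal tree is unique: every $w_j$ has parent $g_1$ if $X_1\le X_2$, and parent $g_2$ otherwise. The pair $(X_1,X_2)$ follows a uniformly random monotone lattice path from $(0,0)$ to $(q,q)$, and each step from $(i,i)$ to $(i+1,i)$ costs $q$ primal pivots. The expected number of such steps is

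$$\frac12\sum_{i=0}^{q-1}\frac{\binom{2i}{i}\binom{2q-2i}{q-i}}{\binom{2q}{q}}=\frac12\left(\frac{4^q}{\binom{2q}{q}}-1\right)\ge\frac{\sqrt{\pi q}-1}{2}.$$

Here we used $\sum_{i=0}^q\binom{2i}{i}\binom{2q-2i}{q-i}=4^q$ and $\binom{2q}{q}\le4^q/\sqrt{\pi q}$. $\square$

## 6. Concluding Remarks

For shortest-path problems with given primal feasible and dual feasible spanning trees, the worst-case number of pivots of the method of [9] depends on the order of restoration as follows.

1. The minimum-flow rule takes $\Theta(n^2)$ pivots.
2. A uniformly random order takes $\Theta(n^{3/2})$ pivots in expectation on generic instances.
3. The middle-cut rule takes $O(n\log^3n)$ pivots, and no rule can guarantee $o(n\log n)$.

A factor of $\log^2n$ remains between the two bounds in the last item, and we do not know which is closer to the truth. The improvement is also asymptotic: the explicit bound in Theorem 6 falls below $n(n-1)/2$ only when $n$ reaches several thousand.

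Theorem 6 holds unchanged for a single source with arbitrary positive demands at all other nodes, since the feasible trees and the pivots are the same. With several sources, a pivot may reverse the ancestor relation along a path, and the proof of Lemma 1 no longer applies. We make no claim about general minimum-cost flows.

Finally, the order in Corollary 7 depends on the source. For routing, it would be useful to know whether a single order can serve all $n$ sources with $n^2(\log n)^{O(1)}$ parent changes in total.
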